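# Short Proofs of Fast Rates under the Central Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Erven, Grünwald, Mehta, Reid and Williamson showed that, for bounded losses, their central condition makes empirical risk minimization converge at a fast rate. We give a short proof with the same constant. After a change of variable, the central condition reads $\mathbf E U^2\le 2\,\mathbf E U$, and the theorem for finite classes follows in a few lines. For VC-type classes, a symmetry argument replaces the localized empirical process analysis and improves the bound. We also give short proofs of their three theorems relating the central condition to pseudoprobability convexity, stochastic mixability and the Bernstein condition.

**Keywords:** fast rates, central condition, stochastic mixability, Bernstein condition, ghost samples

## 1. Introduction

It has been known since Vapnik and Chervonenkis (1974) that empirical risk minimization (ERM) sometimes converges at rate $1/n$ rather than $1/\sqrt n$. In sequential prediction, Vovk (1998) traced a similar gap to the mixability of the loss. Van Erven, Grünwald, Mehta, Reid and Williamson (2015), henceforth VGMRW, connected the two phenomena through the *central condition*. Their fast rate theorem (Theorem 7.6, extended to VC-type classes in Theorem 7.7) turns this condition into an explicit guarantee for ERM.

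Their proof follows Mehta and Williamson (2014). It poses a moment problem, determines when that problem is feasible, applies the duality theorem of Kemperman (1968), and constructs a dual solution in two regimes. Two perturbation arguments handle the cases that duality misses. The extension to VC-type classes also needs a localized bound for empirical processes.

Later proofs avoid the moment problem but lose in the constant. Where VGMRW have $5$, Lemma 13 of Grünwald and Mehta (2020), which is designed for unbounded losses, gives $3+2\sqrt2$. The route through Bernstein's inequality in Mehta (2017) gives $50/3$. That paper also avoids localization for infinite classes, but requires covers in the supremum norm.

### 1.1 What Becomes Simpler?

- **Finite classes (Sections 3.1 and 3.2).** We obtain the constant $5$ from one expansion of the logarithm. *Interest:* the proof needs no duality, perturbation or case distinction.
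- **VC-type classes (Section 3.3).** We use one cover, the symmetry of an i.i.d. array, and Jensen's inequality. *Interest:* there is no chaining, localization or concentration inequality for suprema, and the term with leading constant $2160$ disappears from the bound.
- **The equivalences (Section 4).** VGMRW also single out Theorems 3.10, 4.17 and 5.4 as main results, and we reprove all three. *Interest:* the passage to online learning no longer needs a minimax theorem on a space of measures. For the other two theorems we keep the original ideas and only shorten the calculations.

No result of VGMRW is used in any proof.

## 2. Setting and Overview of the Main Result

### 2.1 Decision Problems and the Central Condition

Let $\mathcal F$ be a set of predictors and let $\ell_f(z)$ be the loss of $f$ on an outcome $z\in\mathcal Z$. The risk of $f$ under $P$ is $R(P,f)=\mathbf E_{Z\sim P}\,\ell_f(Z)$. Given a comparator $f^*\in\mathcal F$, write
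$$W_f=\ell_f-\ell_{f^*},\qquad \mu_f=\mathbf E\,W_f(Z).$$

**Definition 2.1 (Central Condition).** For $\eta>0$, the *strong $\eta$-central condition* holds for $P$ if there is an $f^*\in\mathcal F$ such that $\mathbf E\,e^{-\eta W_f(Z)}\le1$ for all $f\in\mathcal F$.

By Jensen's inequality, such an $f^*$ minimizes the risk, so $\mu_f$ is the excess risk of $f$. Let $Z_1,\dots,Z_n$ be i.i.d. from $P$, and let $\hat f$ minimize $\sum_i\ell_f(Z_i)$ over $\mathcal F$. We use only that
$$\sum_{i=1}^n W_{\hat f}(Z_i)\le0. \tag{1}$$

### 2.2 The Fast Rate Theorem

Call $\mathcal F$ a *VC-type class* with constants $K\ge1$ and $\mathcal C$ if, for every finitely supported distribution $Q$ and every $\varepsilon\in(0,K]$, the class $\{\ell_f:f\in\mathcal F\}$ contains an $\varepsilon$-cover of itself in $L_2(Q)$ of size at most $(K/\varepsilon)^{\mathcal C}$.

We also require separability: every $\ell_f$ is a pointwise limit of members of a fixed countable subclass. This serves only to make suprema measurable.

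**Theorem 2.2 (Fast Rates).** *Suppose that the strong $\eta$-central condition holds, that $\ell\ge0$, and that $\sup_f\ell_f(Z)\le V$ almost surely. Let $M=\max\{V,1/\eta\}$, $n\ge1$ and $\delta\in(0,1)$.*

*(a) If $|\mathcal F|=N$, then with probability at least $1-\delta$,*
$$\mu_{\hat f}\le\frac{5M\left(\log N+\log\frac1\delta\right)}{n}.$$

*(b) If $\mathcal F$ is a VC-type class and $V\ge1$, then with probability at least $1-\delta$,*
$$\mu_{\hat f}\le\frac{5M\left(\mathcal C\log(Kn^{3/2})+\log\frac4\delta\right)+1}{n}.$$

Part (a) is Theorem 7.6 of VGMRW. Their Theorem 7.7 assumes $n\ge5$ and $\delta\le1/2$, and bounds $n\mu_{\hat f}-1$ by the larger of
$$8M\Big(\mathcal C\log(Kn)+\log\tfrac2\delta\Big)$$
and
$$2V\Big(1080\,\mathcal C\log(2Kn)+90\sqrt{\mathcal C\log(2Kn)\log\tfrac2\delta}+\log\tfrac{2e}\delta\Big).$$
In that range, $\log(Kn^{3/2})\le\frac32\log(Kn)$ and $\log\frac4\delta\le\frac32\log\frac2\delta$. So (b) gives the first expression alone, with $7.5$ in place of $8$.

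VGMRW define VC-type classes by universal metric entropy, as we do, although the statement of their Theorem 7.7 displays only $L_2(P)$. Appendix A shows that the universal reading is needed: with covers for the sampling distribution alone, the statement is false.

## 3. From the Central Condition to Fast Rates

### 3.1 A Change of Variable

**Lemma 3.1.** *If $X\le1$ almost surely and $\mathbf E\,e^{-X}\le1$, then $\mathbf E\,e^{-X/2}\le1-\frac15\mathbf E X$.*

**Proof.** Put $U=1-e^{-X/2}$, so that $U\le u_0:=1-e^{-1/2}$. The hypothesis $\mathbf E(1-U)^2\le1$ says that
$$\mathbf E\,U^2\le2\,\mathbf E\,U.$$
For $u<1$ we have $-\log(1-u)=u+u^2h(u)$, where $h(u)=\int_0^1\frac{s}{1-su}\,ds$ is increasing. Moreover, $h(u_0)=(\frac12-u_0)/u_0^2=0.688\ldots<\frac34$. Therefore
$$\mathbf E X=2\,\mathbf E\big[U+U^2h(U)\big]\le2\,\mathbf E\,U+\tfrac32\,\mathbf E\,U^2\le5\,\mathbf E\,U.\qquad\blacksquare$$

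The inequality itself is not new. Keeping the exact value of $h(u_0)$ replaces $\frac15$ by $\frac12(\sqrt e-1)^2=0.2104\ldots$, which is the constant delivered by the dual solution of VGMRW. For a log-likelihood ratio $X$, the lemma is the classical comparison of Kullback–Leibler divergence with Hellinger distance (Birgé and Massart, 1998; Sason and Verdú, 2016; see Kaji, 2026, for a recent account). The square-root substitution comes from that literature, and Grünwald and Mehta (2020) extended such comparisons to general losses.

We apply the lemma to $X=W_f/M\le1$. Because $\eta M\ge1$, Jensen's inequality gives
$$\mathbf E\,e^{-W_f/M}\le\big(\mathbf E\,e^{-\eta W_f}\big)^{1/(\eta M)}\le1.$$
After discarding a null set of outcomes, the functions $Y_f=e^{-W_f/(2M)}$ therefore satisfy
$$0<Y_f\le\sqrt e,\qquad \mathbf E\,Y_f(Z)\le1-\frac{\mu_f}{5M}. \tag{2}$$

The earlier proof works at a positive root of $\mathbf E\,e^{-tW_f}=1$. That root varies with $f$ and need not exist. Using the single scale $1/M$ removes the resulting cases.

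### 3.2 Finite Classes

**Proof of Theorem 2.2(a).** For each $f$, Markov's inequality and (2) give
$$\Pr\Big(\sum_iW_f(Z_i)\le0\Big)=\Pr\Big(\prod_iY_f(Z_i)\ge1\Big)\le e^{-n\mu_f/(5M)}.$$
This is at most $\delta/N$ whenever $\mu_f>5M\log(N/\delta)/n$. A union bound over these $f$, together with (1), proves the claim. $\blacksquare$

### 3.3 VC-Type Classes

For an infinite class, we place each observation in a row with $n-1$ independent copies. Each predictor then defines a randomized guess of which entries are the real observations. By symmetry, a small class cannot guess much better than chance. But a predictor with large excess risk that satisfies (1) would do so.

Ghost samples of quadratic size go back to Devroye (1982), and repeated ghost samples were developed by Catoni (2007). Grünwald, Steinke and Zakynthinou (2021) obtain fast rates from a single ghost sample under a Bernstein condition. The ratios below also appear in contrastive learning (van den Oord, Li and Vinyals, 2018). The sum in (3) is a Shtarkov (1987) sum, a quantity that Grünwald and Mehta (2019) linked to excess risk.

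**Proof of Theorem 2.2(b).** Extend the sample to an $n\times n$ i.i.d. array $(Z_{ik})$ with first column $Z_{i1}=Z_i$. For $j\in\{1,\dots,n\}^n$, define
$$p_f(j)=\prod_{i=1}^n\frac{Y_f(Z_{ij_i})}{\sum_{k=1}^nY_f(Z_{ik})},\qquad T(j)=\sup_{f\in\mathcal F}p_f(j).$$
Each $p_f$ sums to one over $j$.

*Covering.* Fix the array. Take an $n^{-3/2}$-cover of the losses for the empirical distribution of its $n^2$ entries, of size at most $N:=(Kn^{3/2})^{\mathcal C}$. For each $f$, the cover contains an $\ell_g$ such that the numbers $d_{ik}=(\ell_g-\ell_f)(Z_{ik})$ satisfy $\sum_{i,k}d_{ik}^2\le1/n$. Since $Y_f(Z_{ik})=Y_g(Z_{ik})\,e^{d_{ik}/(2M)}$, every $j$ satisfies
$$\log\frac{p_f(j)}{p_g(j)}\le\frac1{2M}\sum_i\Big(\max_kd_{ik}-\min_kd_{ik}\Big)\le\frac1{2M}\sum_i\Big(2\sum_kd_{ik}^2\Big)^{1/2}\le\frac1{\sqrt2\,M},$$
where the last two steps use Cauchy–Schwarz. Summing over the cover and over $j$ gives
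$$\sum_jT(j)\le A:=Ne^{1/(\sqrt2M)}. \tag{3}$$

*Symmetry.* Permuting entries within rows preserves the law of the array, so the $n^n$ variables $T(j)$ have the same mean. With $\mathbf 1=(1,\dots,1)$, it follows from (3) that $\mathbf E[n^nT(\mathbf 1)]\le A$.

Let $\mathbf E'$ denote integration over columns $2,\dots,n$. Apply Markov's inequality to $\mathbf E'[n^nT(\mathbf 1)]$. With probability at least $1-\delta$ over the sample,
$$\mathbf E'[n^np_f(\mathbf 1)]\le A/\delta\qquad\text{for all }f\in\mathcal F. \tag{4}$$

*Averaging.* Let $\bar Y_i=\frac1n\sum_kY_f(Z_{ik})$. By (2),
$$\mathbf E'\,\bar Y_i\le1+\frac1n\Big(\sqrt e-1-\frac{(n-1)\mu_f}{5M}\Big).$$
Independence of the rows, convexity of $x\mapsto1/x$, and $1+x\le e^x$ now give
$$\mathbf E'[n^np_f(\mathbf 1)]\ge\prod_i\frac{Y_f(Z_i)}{\mathbf E'\,\bar Y_i}\ge\exp\Big(\frac{(n-1)\mu_f}{5M}-(\sqrt e-1)\Big)\prod_iY_f(Z_i).$$
For $f=\hat f$, the last product is at least one by (1). Comparing with (4) yields
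$$(n-1)\mu_{\hat f}\le5M\log(N/\delta)+5(\sqrt e-1)M+5/\sqrt2.$$
Finally, add $\mu_{\hat f}\le M$ and use $M\ge1$ and $5\log4>6.9$:
$$n\mu_{\hat f}\le5M\log(N/\delta)+4.25M+3.54\le5M\log(4N/\delta)+1.\qquad\blacksquare$$

## 4. Relations with the Other Fast Rate Conditions

This section is independent of Section 3. Let $\mathcal P$ be a set of distributions and let $\mathcal F_{\mathrm d}$ be a set of permitted decisions. We follow the conventions of VGMRW: losses are uniformly bounded below and may be infinite, and each $P\in\mathcal P$ admits an $f\in\mathcal F$ of finite risk.

For a distribution $\Pi$ on $\mathcal F$, put
$$m_\Pi=-\tfrac1\eta\log\mathbf E_{g\sim\Pi}\,e^{-\eta\ell_g},\qquad \xi_{\Pi,f}=e^{\eta\ell_f}\,\mathbf E_{g\sim\Pi}\,e^{-\eta\ell_g}.$$
The *weak* forms of their four conditions are as follows.

| Condition | Requirement |
|---|---|
| Central | $\sup_P\inf_{f\in\mathcal F}\sup_\Pi\mathbf E_P\,\xi_{\Pi,f}\le1$ |
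| Predictor | $\sup_\Pi\inf_{f\in\mathcal F_{\mathrm d}}\sup_P\mathbf E_P\,\xi_{\Pi,f}\le1$ |
| Stochastic mixability | $\sup_\Pi\inf_{f\in\mathcal F_{\mathrm d}}\sup_P\mathbf E_P[\ell_f-m_\Pi]\le0$ |
| Pseudoprobability convexity (PPC) | $\sup_\Pi\sup_P\inf_{f\in\mathcal F}\mathbf E_P[\ell_f-m_\Pi]\le0$ |

Since $\log\xi_{\Pi,f}=\eta(\ell_f-m_\Pi)$, Jensen's inequality shows that central implies PPC and that predictor implies stochastic mixability. Stochastic mixability implies PPC whenever $\mathcal F$ and $\mathcal F_{\mathrm d}$ have the same infimal risk under every $P$. The next two theorems close the cycle.

### 4.1 From Pseudoprobability Convexity to the Central Condition

Like Li (1999) and VGMRW, we use mixtures of two predictors. Truncation lets one estimate cover both parts of the theorem.

**Theorem 4.1 (VGMRW, Theorem 3.10).** *Assume weak PPC. If every $P\in\mathcal P$ has a risk minimizer in $\mathcal F$, then the strong central condition holds for every $P$, with any risk minimizer as comparator. If instead the loss is bounded, then the weak central condition holds.*

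**Proof.** Fix $P$ and $g\in\mathcal F$ of finite risk, and let $\gamma=R(P,g)-\inf_{f\in\mathcal F}R(P,f)$. For $f\in\mathcal F$, set $D=e^{\eta(\ell_g-\ell_f)}-1\ge-1$. PPC for $\Pi=(1-\lambda)\delta_g+\lambda\delta_f$ gives $\mathbf E\log(1+\lambda D)\le\eta\gamma$.

Let $0<\lambda\le\frac12$ and $b\ge1$. Replace $D$ by $D\wedge b$ and use $\log(1+t)\ge t-t^2$ for $t\ge-\frac12$ to obtain
$$\mathbf E[D\wedge b]\le\eta\gamma/\lambda+\lambda b^2.$$
If $\gamma=0$, let $\lambda\downarrow0$ and then $b\uparrow\infty$ to get $\mathbf E D\le0$.

If the loss is bounded, a single $b$ bounds every $D$. Choose $g$ with $\gamma\le\lambda^2$. Then $\mathbf E D\le\lambda(\eta+b^2)$ for all $f$, and $\lambda$ can be arbitrarily small. Averaging over $f\sim\Pi$ preserves this bound. $\blacksquare$

### 4.2 From the Central Condition to the Predictor Condition

**Assumption D.** The space $\mathcal Z$ is Polish, and the following hold.

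1. Each $\ell_f$, for $f\in\mathcal F\cup\mathcal F_{\mathrm d}$, is continuous and nonnegative.
2. The set $\mathcal F_{\mathrm d}$ is convex, and each map $f\mapsto e^{\eta\ell_f(z)}$ is convex on it.
3. The set $\mathcal P$ is convex and tight.
4. Either (a) $\mathcal P$ is weakly closed, or (b) $\mathcal F_{\mathrm d}$ is a totally bounded metric space on which the maps $f\mapsto\ell_f(z)$ are uniformly equicontinuous as $z$ ranges over any compact set.
5. For each $\Pi$, $\ \lim_{b\to\infty}\sup_{P\in\mathcal P,\,f\in\mathcal F_{\mathrm d}}\mathbf E_P\big[\xi_{\Pi,f}\,1\{\xi_{\Pi,f}\ge b\}\big]=0$.

**Theorem 4.2 (VGMRW, Theorem 4.17).** *Suppose that Assumption D holds. Suppose also that either $\mathcal F_{\mathrm d}=\mathcal F$, or $\mathcal F_{\mathrm d}\subset\mathcal F$ contains a minimizer of $R(P,\cdot)$ over $\mathcal F$ for every $P\in\mathcal P$. Then the weak central condition implies the weak predictor condition.*

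VGMRW apply a minimax theorem to the closure of $\mathcal P$ and then transfer the result back to $\mathcal P$. We reduce to finitely many decisions and separate two convex sets in $\mathbb R^m$, following a classical scheme (compare Fan, 1953). We also use Prokhorov's (1956) theorem: a tight, weakly closed set of distributions on a Polish space is weakly compact.

**Proof.** Fix $\Pi$, and write $\xi_f=\xi_{\Pi,f}$ and $S(P,f)=\mathbf E_P\,\xi_f$. For every $P$,
$$\inf_{f\in\mathcal F_{\mathrm d}}S(P,f)\le1. \tag{5}$$
This is immediate if $\mathcal F_{\mathrm d}=\mathcal F$. Otherwise it follows from Theorem 4.1, since central implies PPC.

Fix $\tau>0$. By D.5, choose $b>0$ such that $S(P,f)\le\mathbf E_P[\xi_f\wedge b]+\tau$ for all $P\in\mathcal P$ and $f\in\mathcal F_{\mathrm d}$. We claim that there are $f_1,\dots,f_m\in\mathcal F_{\mathrm d}$ with
$$\min_iS(P,f_i)\le c:=1+3\tau\qquad\text{for all }P\in\mathcal P. \tag{6}$$

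Under D.4(a), note that $\xi_f\wedge b$ is bounded and, by D.1 and dominated convergence, continuous. The sets $\{P:\mathbf E_P[\xi_f\wedge b]<1+\tau\}$ are therefore open. By (5) they cover the compact set $\mathcal P$, and a finite subcover gives (6).

Under D.4(b), take a compact set $\mathcal Z'$ with $P(\mathcal Z')\ge1-\tau/b$ for all $P$. Choose a finite net $f_1,\dots,f_m$ so fine that each $f\in\mathcal F_{\mathrm d}$ has an $f_i$ with $\xi_{f_i}\le(1+\tau)\xi_f$ on $\mathcal Z'$. Then $S(P,f_i)\le(1+\tau)S(P,f)+2\tau$, and (5) gives (6).

By (6), the convex set $\{(S(P,f_i))_{i\le m}:P\in\mathcal P\}\subset\mathbb R^m$ is disjoint from $(c,\infty)^m$. Hence there is a $w\ne0$ with $\sum_iw_iS(P,f_i)\le w\cdot y$ for all $P$ and all $y\in(c,\infty)^m$. Letting each $y_i\to\infty$ in turn shows that $w\ge0$, so we may take $\sum_iw_i=1$. By D.2,
$$S\Big(P,\sum_iw_if_i\Big)\le\sum_iw_iS(P,f_i)\le1+3\tau\qquad\text{for all }P\in\mathcal P.$$
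Since $\tau$ was arbitrary, the result follows. $\blacksquare$

In particular, all four conditions are equivalent when Assumption D holds and $\mathcal F_{\mathrm d}\subseteq\mathcal F$ contains a risk minimizer for every $P$.

### 4.3 The Bernstein Condition

Let $u,v:[0,\infty)\to[0,\infty)$ be nondecreasing and positive on $(0,\infty)$, with $u(x)/x$ nonincreasing and $v$ bounded. Each of the following conditions is required for every $P\in\mathcal P$. The last two are required for every $\varepsilon\ge0$, with $\eta=v(\varepsilon)$.

- **$u$-Bernstein:** some risk minimizer $f^*$ satisfies $\operatorname{Var}W_f\le u(\mu_f)$ for all $f\in\mathcal F$.
- **$v$-central:** some $g\in\mathcal F$ satisfies $\mathbf E\,e^{\eta(\ell_g-\ell_f)}\le e^{\eta\varepsilon}$ for all $f\in\mathcal F$.
- **$v$-PPC:** some $g\in\mathcal F$ satisfies $R(P,g)\le\mathbf E\,m_\Pi+\varepsilon$ for all $\Pi$.

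Let $\kappa(x)=\int_0^1(1-s)e^{sx}\,ds$. This function is increasing, and $e^x=1+x+\kappa(x)x^2$. The ratios below are defined at $x=0$ by their right limits.

**Theorem 4.3 (VGMRW, Theorem 5.4).** *Let the losses take values in $[0,a]$.*

1. *Suppose that $u$-Bernstein holds with comparator $f^*$, and let $b>0$. Then $v$-central holds with $v(x)=\min\{x/(\kappa(2ab)u(x)),\,b\}$. Moreover, $\mathbf E\,e^{-v(\varepsilon)W_f}\le1$ whenever $\mu_f\ge\varepsilon>0$.*
2. *Suppose that risk minimizers exist, that $v$-PPC holds, and that $x/v(x)$ is nondecreasing. Let $b=\sup v$. Then $u$-Bernstein holds with $u(x)=6x/(\kappa(-2ab)v(x))$.*

**Proof.** Fix $P$, $f$ and $\varepsilon>0$, and write $\eta=v(\varepsilon)$, $W=W_f$ and $\mu=\mu_f$.

For Part 1, apply the standard bound $e^x\le1+x+\kappa(2ab)x^2$ to $x=\eta(\mu-W)\le2ab$. This gives
$$\tfrac1\eta\log\mathbf E\,e^{-\eta W}\le\kappa(2ab)\,\eta\,u(\mu)-\mu\le\frac{\varepsilon\,u(\mu)}{u(\varepsilon)}-\mu\le\max\{\varepsilon,\mu\}-\mu,$$
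where the last step uses the two monotonicity properties of $u$. Both claims follow, and the case $\varepsilon=0$ is obtained by letting $\varepsilon\downarrow0$.

For Part 2, let $f^*$ be a risk minimizer and take $\Pi=\frac12\delta_{f^*}+\frac12\delta_f$. Then $m_\Pi=\ell_{f^*}+W/2-\eta^{-1}\log\cosh(\eta W/2)$, so $v$-PPC gives
$$\mathbf E\log\cosh(\eta W/2)\le\eta(\mu/2+\varepsilon).$$
For $|t|\le ab$, Taylor's formula and $\cosh x\le e^{|x|}$ show that
$$\log\cosh t=t^2\int_0^1\frac{1-s}{\cosh^2(st)}\,ds\ge\kappa(-2ab)\,t^2.$$
Hence $\mathbf E\,W^2\le(2\mu+4\varepsilon)/(\kappa(-2ab)v(\varepsilon))$. Take $\varepsilon=\mu$ if $\mu>0$, and let $\varepsilon\downarrow0$ otherwise. $\blacksquare$

## 5. Discussion and Concluding Remarks

Both parts of the fast rate theorem use the central condition only through (2). For finite classes, the proof needs only the upper bound $W_f\le V$, so the excess loss may be unbounded below. For VC-type classes, it needs a cover at just one scale. The price of using one scale is the factor $\log n$, which the original bound also contains. We do not address when that factor can be removed.

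## Appendix A. Covers for the Sampling Distribution Do Not Suffice

**Example A.1.** Let $P$ be uniform on $[0,1)$ and put $a_r=2^{2^r}$. Consider all sets $B=I_1\cup\dots\cup I_m$, for $m\ge0$, where $I_r$ is a half-open dyadic interval of length $1/a_r$. Each such set has $P(B)\le\frac12$.

Let $\mathcal F$ contain a predictor with loss $1\{z\notin B\}$ for each $B$, and a predictor $f^*$ with constant loss $\frac14$. This class is countable. It satisfies the strong $1$-central condition, because $e^{1/4}(1+e^{-1})/2<1$.

Given $\varepsilon\in(0,1]$, take the least $m\ge0$ with $2/a_{m+1}\le\varepsilon^2$. Then $a_m\le2/\varepsilon^2$. Deleting the intervals after $I_m$ changes a set by measure at most $2/a_{m+1}$. So $f^*$ and the sets built from at most $m$ intervals give an $\varepsilon$-cover in $L_2(P)$, of size at most
$$1+\sum_{r=0}^m\frac{a_{r+1}}4\le a_{m+1}=a_m^2\le(\sqrt2/\varepsilon)^4.$$
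For $\varepsilon>1$, one function suffices. The covering bound thus holds for $P$, with $K=\sqrt2$ and $\mathcal C=4$.

Yet every finite sample lies in some $B$. ERM therefore attains empirical risk zero and never selects $f^*$, so its excess risk is at least $\frac14$ for every $n$. $\blacksquare$

## References

L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 4:329–375, 1998.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS Lecture Notes–Monograph Series 56, 2007.

L. Devroye. Bounds for the uniform deviation of empirical measures. *Journal of Multivariate Analysis*, 12:72–79, 1982.

T. van Erven, P. D. Grünwald, N. A. Mehta, M. D. Reid and R. C. Williamson. Fast rates in statistical and online learning. *Journal of Machine Learning Research*, 16, 2015. arXiv:1507.02592.

K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39:42–47, 1953.

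P. D. Grünwald and N. A. Mehta. A tight excess risk bound via a unified PAC-Bayesian–Rademacher–Shtarkov–MDL complexity. *ALT*, 2019. arXiv:1710.07732.

P. D. Grünwald and N. A. Mehta. Fast rates for general unbounded loss functions: from ERM to generalized Bayes. *Journal of Machine Learning Research*, 21, 2020. arXiv:1605.00252.

P. D. Grünwald, T. Steinke and L. Zakynthinou. PAC-Bayes, MAC-Bayes and conditional mutual information: fast rate bounds that handle general VC classes. *COLT*, 2021. arXiv:2106.09683.

T. Kaji. The Hellinger bounds on the Kullback–Leibler divergence and the Bernstein norm. arXiv:2601.17860, 2026.

J. H. B. Kemperman. The general moment problem, a geometric approach. *Annals of Mathematical Statistics*, 39:93–122, 1968.

J. Q. Li. *Estimation of Mixture Models*. PhD thesis, Yale University, 1999.

N. A. Mehta. Fast rates with high probability in exp-concave statistical learning. *AISTATS*, 2017. arXiv:1605.01288.

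N. A. Mehta and R. C. Williamson. From stochastic mixability to fast rates. *NIPS*, 2014. arXiv:1406.3781.

A. van den Oord, Y. Li and O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.

Yu. V. Prokhorov. Convergence of random processes and limit theorems in probability theory. *Theory of Probability and Its Applications*, 1:157–214, 1956.

I. Sason and S. Verdú. $f$-divergence inequalities. *IEEE Transactions on Information Theory*, 62:5973–6006, 2016.

Yu. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3), 1987.

V. N. Vapnik and A. Ya. Chervonenkis. *Theory of Pattern Recognition* (in Russian). Nauka, 1974.

V. Vovk. A game of prediction with expert advice. *Journal of Computer and System Sciences*, 56:153–173, 1998.
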